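# PCPC: A Sound and Locally Complete Causal Discovery Algorithm under Triangle Faithfulness

Claude

*Autonomous unpublished manuscript*

The revised conservative PC algorithm (RCPC) of Lee and Kocaoglu comes with a soundness theorem under the Markov condition and **adjacency faithfulness**. We replace adjacency faithfulness by two of its consequences, **minimality** and **triangle faithfulness**, and give an algorithm, PCPC, that remains sound given a perfect independence oracle. It runs in polynomial time for arbitrary distributions if a constant in-degree bound is known, and for positive distributions if the degree is bounded. Our main result is that **PCPC is locally complete**. Among vertices whose surroundings show no unfaithful independence, it decides every adjacency and unshielded triple, however many violations occur elsewhere. An extension, exponential only in the number of remaining vertices, finds every DAG that satisfies these assumptions, with triangle faithfulness imposed on the tested conditioning sets.

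## Causal Discovery Fundamentals

Let $G$ be the true DAG on a set $V$ of $n$ variables with distribution $P$. We write $Pa(v)$ for parents, $N(v)$ for neighbors, $N[v]=N(v)\cup\{v\}$, and $\Delta$ for the maximum degree. The set $An(X)$ of ancestors includes $X$. In an ordering, $Pred(v)$ is the set of vertices before $v$. A **separator** of $u,v$ is a set $T$ with $(u\perp\!\!\!\perp v\mid T)_P$.

- **Markov condition.** In a topological order, each $v$ is independent of $Pred(v)\setminus Pa(v)$ given $Pa(v)$. Equivalently, all d-separations hold in $P$ [Lauritzen et al.'90].
- **Minimality.** No edge can be deleted without losing the Markov condition. Equivalently, $(u\not\perp\!\!\!\perp v\mid Pa(v)\setminus\{u\})_P$ for every edge $u\to v$.
- **Triangle faithfulness** [Zhang & Spirtes'08]. If $a,b,c$ are pairwise adjacent and $T$ is a separator of $a,c$, then $b\notin T$ exactly when $a\to b\leftarrow c$.
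- **Adjacency faithfulness** [Ramsey et al.'06]. Adjacent vertices have no separator. This implies the previous two conditions.

We use three standard facts.

- **Moralization** [Lauritzen et al.'90]. For an ancestral set $X$, the graph $\mathrm{mor}(X)$ is the union of the cliques on the families $\{v\}\cup Pa(v)$, $v\in X$. A set $T$ d-separates $u,v$ iff it meets every path between them in $\mathrm{mor}(An(\{u,v\}\cup T))$.
- **Equivalence** [Verma & Pearl'90]. Two DAGs are Markov equivalent iff they have the same skeleton and unshielded colliders. The **pattern** of $G$ directs the edges on which all equivalent DAGs agree.
- **Covered edges** [Chickering'95]. An edge $p\to c$ is covered if $Pa(c)=Pa(p)\cup\{p\}$. Reversing it gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals.

### Example (Triangle faithfulness without adjacency faithfulness)

Take independent standard Gaussian noises and set $Y_0=0$. Let $Y_i=Y_{i-1}+E'_i$ for $1\le i\le m$, and

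$$X_1=Y_m+E_1,\quad X_2=X_1+E_2,\quad X_3=X_2+E_3,\quad X_4=X_3-X_1+E_4 .$$

This is the familiar cancelling four-cycle (compare [Raskutti & Uhler'18]) with a chain attached. The DAG is minimal and has no triangle. Yet $(X_1\perp\!\!\!\perp X_4)_P$, so CPC and RCPC delete the true edge $X_1\to X_4$.

## VCSGS Algorithm [Spirtes & Zhang'14]

The closest earlier algorithm is the very conservative SGS algorithm. It is sound under the Markov condition, minimality and triangle faithfulness.

**Steps V1–V2:** Keep the pairs that have no separator. Call the others *apparently* non-adjacent.

**Step V3:** For each apparently unshielded triple $\langle a,b,c\rangle$, mark a collider if no separator of $a,c$ contains $b$, and a non-collider if all do. Otherwise mark the triple ambiguous and declare $a,c$ non-adjacent.

**Step V4:** Add arrows that follow from these marks and acyclicity by three Meek-type rules.

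**Step V5:** If every pattern obtained by resolving the ambiguous triples is Markov, confirm all apparent non-adjacencies.

Steps V2, V3 and V5 are exponential searches, and Spirtes and Zhang ask whether savings like those of PC are available.

- Practical variants under triangle faithfulness are studied in [Havrilla'15] and [Zhalama et al.'17].
- The sparsest permutation method [Raskutti & Uhler'18] weakens faithfulness differently and searches all orderings.
- In linear models, [Loh & Bühlmann'14] and [Ng et al.'21] restrict the search using the precision matrix. [Jahn et al.'26] use such a restriction in a conservative PC algorithm that controls the false discovery rate.

## VCSGS Is Not Local

In the example, Step V2 removes a true edge, so Step V5 must fail. VCSGS then cannot confirm that $Y_i$ and $Y_j$ are non-adjacent for any $|i-j|\ge3$, however far they are from the cancellation.

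- One cancellation leaves $\Theta(n^2)$ pairs undecided.
- The underlying detection theorem [Zhang & Spirtes'08] is also global: it applies when the whole distribution is faithful to some DAG.

We prove a local form of that theorem and make it algorithmic.

## Locating Unfaithfulness

Each vertex $v$ starts with a **list** $\mathcal L(v)$ of possible parent sets, closed under taking subsets. Put $L=\sum_v|\mathcal L(v)|$. There are two standard choices.

- **(L1)** All subsets of $V\setminus\{v\}$ of size at most $k$, where $k$ is a known in-degree bound. Here $L\le n^{k+1}$.
- **(L2)** All subsets of $M(v)=\{u:(u\not\perp\!\!\!\perp v\mid V\setminus\{u,v\})_P\}$. These lists cost $\binom n2$ queries. The set $M(v)$ lies in the Markov blanket of $v$, so $|M(v)|\le\Delta^2$ and $L\le n2^{\Delta^2}$.

The following lemma is a nonparametric form of the precision-matrix restriction cited above.

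**Lemma 1.** Assume the Markov condition, minimality and triangle faithfulness. The lists (L2) contain the true parent sets if adjacency faithfulness holds. They also do so if $P$ has the intersection property, as every distribution with a positive density does.

*Proof.* The first claim is immediate. For the second, suppose $x\to y$ and $x\perp\!\!\!\perp y\mid V\setminus\{x,y\}$. By triangle faithfulness, $x$ and $y$ have no common child.

Let $U$ be an initial segment of a topological order, with last vertex $v$ later than $y$, such that $x\perp\!\!\!\perp y\mid U\setminus\{x,y\}$. One of $x,y$ is not a parent of $v$, and so is independent of $v$ given the rest of $U$. Intersection gives $x\perp\!\!\!\perp y\mid U\setminus\{x,y,v\}$. Repeating this, we reach $x\perp\!\!\!\perp y\mid Pred(y)\setminus\{x\}$. Intersection with the Markov statement for $y$ now gives $x\perp\!\!\!\perp y\mid Pa(y)\setminus\{x\}$, contradicting minimality. ∎

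Fix the lists.

- A set $T$ avoiding $u,v$ is **listed** for this pair if $T\in\mathcal L(u)\cup\mathcal L(v)$. It is **tested** if it is a listed set with at most one vertex added.
- A pair is **solid** if it has no listed separator.
- A DAG is **admissible** if it is Markov and minimal, its parent sets belong to the lists, and it is triangle faithful for tested sets.

In an admissible DAG, two non-adjacent vertices have a listed separator, namely the parent set of the later one. So every solid pair is an edge.

Let $\Gamma$ join $u$ and $v$ when $\{u\}\in\mathcal L(v)$ or $\{v\}\in\mathcal L(u)$. It contains the skeleton of every admissible DAG. Let $B(y)$ be the ball of radius 3 around $y$ in $\Gamma$.

**Clean vertices:** $y$ is **clean** if, for all distinct $a\in N[y]$ and $b\in B(y)$, every listed separator of $a,b$ d-separates them in $G$.

Under (L1), this says that no unfaithful independence of order at most $k$ has an endpoint in $N[y]$. Under (L2), it involves only variables within distance 4 of $y$ in the moral graph. The algorithm is not told which vertices are clean.

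## Peeling CPC (PCPC) Algorithm

**Step 1:** Query every pair with each of its tested sets. For $W\in\mathcal L(v)$, put

$$I(v,W)=W\cup\{u\notin W\cup\{v\}:(u\perp\!\!\!\perp v\mid W)_P\}.$$

If $W$ is the parent set of $v$, only members of $I(v,W)$ can precede $v$. Note that $v\notin I(v,W)$.

**Step 2:** Obtain the **candidates** $\mathcal C(v)$ by deleting $W$ from $\mathcal L(v)$ in each of these cases.

- **(a)** Some $u\in W$ satisfies $(u\perp\!\!\!\perp v\mid W\setminus\{u\})_P$.
- **(b)** Two members of $W$ have a tested separator containing $v$, but no listed separator contained in $I(v,W)$.
- **(c)** Some $b\in W$ has a solid neighbor $c\ne v$ such that $v,c$ have a tested separator omitting $b$, but no listed separator containing $b$.
- **(d)** Some $c\in W$ shares a solid neighbor $b$ with $v$, and $v,c$ have tested separators both with and without $b$.

Rules (c) and (d) adapt Step V3. Rule (b) strengthens its non-collider test, following Lee and Kocaoglu's idea of discarding independences that the Markov condition cannot explain.

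**Step 3:** An ordering $\prec$ of $V$ is a **witness** for $Z\in\mathcal C(y)$ if $Z\subseteq Pred(y)$ and there are sets $W_v\in\mathcal C(v)$, with $W_y=Z$, such that

$$Pred(v)\subseteq I(v,W_v)\quad\text{for all }v.$$

Delete candidates that have no witness until every remaining candidate has one.

We do not require $W_v\subseteq Pred(v)$ for $v\neq y$. This relaxation lets us find witnesses greedily, in the manner of [Dor & Tarsi'92].

*Peeling.* Start with $U=V$. Repeatedly remove any $v\in U$ that has a candidate $W$ with $U\setminus\{v\}\subseteq I(v,W)$. For $v=y$, only $W=Z$ may be used. Members of $Z$ may not be removed while $y\in U$. Keep $Z$ if $U$ becomes empty.

**Step 4:** Report

- $x\to y$, if $x$ is in every candidate of $y$, or if the pair is solid and $y$ is in no candidate of $x$;
- $x,y$ adjacent, if the pair is solid or an arrow between them is reported;
- $x,y$ non-adjacent, if neither is in a candidate of the other;
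- $\langle a,b,c\rangle$ not a collider, if no candidate of $b$ contains both $a$ and $c$.

**Theorem 1.** Assume the Markov condition, minimality and triangle faithfulness, and let the lists contain the true parent sets. Given a perfect oracle, PCPC makes at most $n^2L$ queries and takes $O(n^2L^3)$ time. Its output has these properties.

1. **Soundness.** The parent sets of every admissible DAG, including $G$, survive. Hence every report holds in every admissible DAG.
2. **Local completeness.** If $y$ is clean, every candidate of $y$ is contained in $N(y)$. Every adjacency at $y$ is reported, as is the status of every unshielded triple centered at $y$. In particular, adjacency is decided for every pair of clean vertices.
3. **Upstream orientation.** Let $J$ be a set of clean vertices that is closed under taking parents and undirected neighbors in the pattern of $G$. Every candidate of $y\in J$ is the parent set of $y$ in a DAG equivalent to $G$. Every arrow of the pattern with an endpoint in $J$ is reported.

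If $P$ is faithful, we can take $J=V$ and recover the pattern. More generally, use (L2), and let $t$ count the pairs within $\Gamma$-distance 4 that have a listed separator which is not a d-separator. At most $2t(\Delta+1)$ vertices are not clean. So **at most $2t(\Delta+1)\Delta^2$ pairs are undecided**, whatever the value of $n$.

**Theorem 2.** Under the assumptions of Theorem 1, use (L1) or (L2). Let $\ell=\max_v|\mathcal L(v)|$, and let $s$ be the number of vertices that are not clean. In $\ell^{s}\,\mathrm{poly}(n,L)$ time and queries, one can describe the set of admissible DAGs exactly. Within the same bound, one can find all adjacencies, non-adjacencies, arrows and collider statuses common to them.

This completeness is relative to admissibility. For (L1) with $k=n-1$, admissibility is exactly the assumption of VCSGS.

**Comparison with RCPC.** Under adjacency faithfulness, both theorems apply with (L2), without positivity, and the solid pairs form the true skeleton.

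- Marking the unreported triples as ambiguous gives an extended pattern that represents $G$. This is the guarantee stated for RCPC.
- The admissible DAGs with this skeleton are exactly the Markov, adjacency faithful DAGs. So Theorem 2, restricted to this skeleton, finds every orientation that any method sound under adjacency faithfulness can find from the oracle. We do not claim this for Steps 1–4 alone.

**Proposition 3.** Under the assumptions of Theorem 1, suppose that Step V5 succeeds or that the lists contain all subsets. Then PCPC reports every adjacency, confirmed non-adjacency, arrow and non-collider that VCSGS reports.

## PCPC Is Sound

**Peeling and cost.** If peeling empties $U$, the reverse of the removal order is a witness. Conversely, if a witness exists, the last vertex of any nonempty $U$ in that witness is removable. So peeling decides whether a witness exists.

One peeling takes $O(n^2L)$ time, and $O(L^2)$ peelings suffice. Step 1 makes at most $n^2$ queries per list entry. Step 2 takes $O(n^3L^2)$ time. Since $L\ge n$, the stated bounds follow.

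**Proof of Theorem 1(1).** Take an admissible DAG $H$ with a topological order, and let $W=Pa_H(v)$. The Markov condition gives $Pred(v)\subseteq I(v,W)$. No rule of Step 2 deletes $W$:

- Rule (a) would contradict minimality, and rule (d) would contradict triangle faithfulness.
- For (b), suppose $a\to v\leftarrow c$ and a tested separator of $a,c$ contains $v$. By triangle faithfulness, $a,c$ are non-adjacent. The parent set of the later one is a listed separator inside $Pred(v)\subseteq I(v,W)$.
- For (c), the vertex $b$ is a non-collider on the path $\langle v,b,c\rangle$. A tested separator omitting $b$ therefore forces $v,c$ to be non-adjacent. The later of $v,c$ follows $b$, so its parent set is a listed separator containing $b$.

While all parent sets of $H$ remain, its topological order is a witness for each of them. So Step 3 deletes none of them. The reports of Step 4 therefore hold in $H$. ∎

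We will repeatedly use one consequence of the definitions:

$$\text{if } u,v \text{ is solid and } u\prec v \text{ in a witness, then } u\in W_v. \tag{1}$$

Indeed $u\in I(v,W_v)$, and $W_v$ cannot be a separator of a solid pair.

**Proof of Proposition 3.** In both cases the solid pairs are exactly the edges kept by VCSGS. When V5 succeeds, this follows from the soundness of V5 [Spirtes & Zhang'14, Lemma 1]. Every other pair has a listed separator, so rules (c) and (b) enforce the collider and non-collider marks of V3.

By (1), every witness orients the solid graph in accordance with these marks, and hence with the arrows of V4. If $x\to y$ is such an arrow, no candidate of $x$ containing $y$ has a witness. So the arrow is reported. If the lists contain all subsets, rule (d) gives the non-adjacencies of V3.

Finally, suppose V5 succeeds, and let $Z\in\mathcal C(y)$. Its witness orients the solid graph into a DAG $H$ that respects all marks, so $H$ is Markov. By (1), $Pa_H(y)\subseteq Z\subseteq Pred(y)$. Any $x\in Z\setminus Pa_H(y)$ would satisfy $x\perp\!\!\!\perp y\mid Z\setminus\{x\}$, which rule (a) excludes. Thus candidates contain only solid neighbors, and all non-adjacencies are reported. ∎

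## PCPC Is Locally Complete

**Lemma 2.** Let $y$ be clean. Every edge of $G$ with an endpoint in $N[y]$ is solid. Let $\langle a,b,c\rangle$ be an unshielded triple of $G$ with $a,b\in N[y]$.

- If it is a collider, $b$ is in no candidate of $a$ or of $c$.
- Otherwise, no candidate of $b$ contains both $a$ and $c$.

In every witness, $a$ and $c$ both precede $b$ iff the triple is a collider.

*Proof.* All vertices concerned lie in $B(y)$. Adjacent vertices are never d-separated, which gives the first claim. The pair $a,c$ has a listed separator, and all its listed separators are d-separators. For a collider they all omit $b$, so rule (c) applies at $a$ and at $c$. For a non-collider they all contain $b$, so rule (b) applies at $b$. The last claim follows from (1). ∎

Now fix a clean vertex $y$, a surviving candidate $Z\in\mathcal C(y)$ and a witness $\prec$ for it. Write $N=N(y)$. By (1),

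$$Z_0:=Z\cap N=\{u\in N:u\prec y\}.$$

We will show that $Z_0$ d-separates $y$ from $Z\setminus Z_0$. The difficulty is that a connecting path may run through unfaithful parts of the graph. The next lemma handles such paths using only tests near $y$.

An **escape path** is a sequence of distinct vertices $y=u_0,u_1,\dots,u_r$, with $r\ge2$, such that

- $u_1\in N\setminus Z_0$, the vertices $u_2,\dots,u_r$ lie outside $N[y]$, and $u_r\in Z$;
- for each $j\ge2$, the sequence $u_0,\dots,u_j$ is a path in $\mathrm{mor}(An(\{y,u_j\}))$.

**Lemma 3.** There is no escape path.

*Proof.* Suppose there is one, and put $w=u_1$ and $W=W_w$. Since $w\notin Z_0$, we have $y\prec w$, so $y\in W$ by (1). Also $u_r\prec y\prec w$, so $u_r\in I(w,W)\cap B(y)$. Choose the least $j\ge2$ with

$$u:=u_j\in I(w,W)\cap B(y).$$

We first show that $u\in W$. Otherwise $W$ is a listed separator of $w,u$, and by cleanness a d-separator. Since $y\in W$, the path $u_1,\dots,u_j$ lies in $\mathrm{mor}(An(\{w,u\}\cup W))$. So $W$ contains some $u_i$ with $1<i<j$. But $W\subseteq I(w,W)\cap B(y)$, contradicting the choice of $j$.

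Thus $y,u\in W$, and $u$ is within $\Gamma$-distance 2 of $y$. The vertices $y,u$ are non-adjacent in $G$, and $w$ is an ancestor of one of them. Let $b$ be the later of $y,u$ in a topological order of $G$. Then $w$ precedes $b$ in that order, so $Pa(b)\cup\{w\}$ is a tested separator of $y,u$ containing $w$.

Since $W$ passed rule (b), the pair $y,u$ has a listed separator $T\subseteq I(w,W)$. Its members are $\Gamma$-neighbors of $y$ or $u$, so $T\subseteq B(y)$. By cleanness, $T$ is a d-separator, so it contains some $u_i$ with $1\le i<j$. We have $i\ne1$ because $w\notin I(w,W)$. This again contradicts the choice of $j$. ∎

Let $D$ be the set of proper descendants of $y$ that lie in $An(Z_0)$.

**Lemma 4.** Every vertex of $D$ is a child of $y$ and has all its parents in $N[y]$. The set $F=An(y)\cup D$ is ancestral and contains $Z_0$.

*Proof.* Suppose there is a directed path $q\to p_0\to\dots\to p_h$ with $q\notin N[y]$, all $p_i$ children of $y$, and $p_h\in Z_0$. Take a shortest one. It has no chord, since a chord would point forward and shorten it.

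Lemma 2 applied to $y\to p_0\leftarrow q$ gives $y\prec p_0$ and $q\prec p_0$. Applied to the successive non-colliders of the path, it gives $p_0\prec p_1\prec\dots\prec p_h$. Then $y\prec p_h$, contradicting $p_h\in Z_0$. So no such path exists.

Now let $d\in D$, and take a directed path from $d$ to $Z_0$. All its vertices are proper descendants of $y$, so those in $N$ are children of $y$. If the path had a vertex outside $N[y]$, the last such vertex would begin a path of the excluded kind. So all its vertices are children of $y$. A parent of $d$ outside $N[y]$ would also begin an excluded path. This proves the first claim.

Each parent of $d$ is therefore $y$, a parent of $y$, or a child of $y$ lying in $D$. So $F$ is ancestral. Each member of $Z_0$ is a parent of $y$ or lies in $D$, so $Z_0\subseteq F$. ∎

**Proof of Theorem 1(2).** Suppose $x\in Z\setminus N$. Put

$$A=An(\{y,x\}\cup Z_0)=F\cup An(x),\qquad E=A\setminus F .$$

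Since $F$ is ancestral, every vertex of $E$ has a directed path to $x$ inside $E$. Let $R$ be the component of $y$ in $\mathrm{mor}(An(y))$ after deleting $Z_0$. Lemma 3 gives three facts.

(i) *$E$ does not meet $N$.* Otherwise follow a directed path inside $E$ from a vertex of $N$ to $x$, and let $w$ be its last vertex in $N$. Since $w\notin F$, it is a child of $y$ outside $Z_0$. Then $y\to w\to\dots\to x$ is an escape path.

(ii) *No $w\in D\setminus Z_0$ has a child $e\in E$.* Otherwise, by (i), $y\to w\to e\to\dots\to x$ is an escape path.

(iii) *$x\notin R$, and no vertex of $R$ has a child in $E$.* By (i), $y$ has no child in $E$. The neighbors of $y$ in $\mathrm{mor}(An(y))$ are exactly $Pa(y)=N\cap An(y)$. So a shortest path within $R$ from $y$ to another vertex $v$ meets $N$ only at its second vertex. If $v=x$, this is an escape path. If $v$ has a child in $E$, appending a directed path through $E$ to $x$ gives an escape path.

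Let $K=R\cup(D\setminus Z_0)$. It contains $y$ but not $x$. Consider the family of a vertex $v\in A$.

- If $v\in E$, the family avoids $K$, by (ii) and (iii).
- If $v\in An(y)$, the family is a clique of $\mathrm{mor}(An(y))$ and avoids $D$. If it meets $K$, it lies in $R\cup Z_0$.
- If $v\in D$, the family lies in $\{y\}\cup Pa(y)\cup D\subseteq K\cup Z_0$, by Lemma 4.

So every edge of $\mathrm{mor}(A)$ that leaves $K$ enters $Z_0$. Hence $Z_0$ d-separates $y$ from $x$.

This holds for every $x\in Z\setminus Z_0$, so $Z_0$ d-separates $y$ from the whole set $Z\setminus Z_0$. By the Markov condition and weak union, $x\perp\!\!\!\perp y\mid Z\setminus\{x\}$. Rule (a) would then have deleted $Z$. We conclude that $Z\subseteq N$. The claims about edges and triples follow from Lemma 2. ∎

**Proof of Theorem 1(3).** We localize the covered-edge argument of [Chickering'95]. Let $y_0\in J$, and let $\prec$ be a witness for $Z\in\mathcal C(y_0)$. Call an edge $p\to c$ *backward* if $c\prec p$. Call it *near* if $p,c\in N[y]$ for some $y\in J$.

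Choose $H$ equivalent to $G$ with the fewest backward edges. All arrows below refer to $H$. The set $J$ is ancestral in $H$, and Lemma 2 applies to the unshielded triples of $H$.

Suppose there is a near backward edge. In a topological order of $H$, choose such an edge $p\to c$ with $c$ earliest, and then with $p$ latest. Choose $y\in J$ with $p,c\in N[y]$, taking $y=c$ if $c\in J$. Every vertex of $N[y]\setminus J$ is a child of $y$. We show that $p\to c$ is covered.

*Every parent $q$ of $p$ is a parent of $c$.* Otherwise $q\to p\to c$ is an unshielded non-collider. Since $c\prec p$, Lemma 2 gives $p\prec q$, so $q\to p$ is backward. This edge is also near. That is clear if $p\in J$. If $p\notin J$, then $y\to p$, and $q\in N[y]$, since an unshielded collider $y\to p\leftarrow q$ would force $q\prec p$. This contradicts the choice of $c$.

*Every parent $q\ne p$ of $c$ is a parent of $p$.* The vertices $p,q$ are adjacent, since an unshielded collider at $c$ would force $p\prec c$. Suppose $p\to q$.

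If $q\notin N[y]$, then $y\notin\{p,c\}$, so $y\to c\leftarrow q$ is an unshielded collider. Lemma 2 puts $y$ and $q$ before $c$, hence before $p$. This is impossible, because $\langle y,p,q\rangle$ is an unshielded non-collider.

So $q\in N[y]$, and both $p\to q$ and $q\to c$ are near. By the choice of $c$, the first is not backward. Thus $c\prec p\prec q$, so the second is backward. This contradicts the choice of $p$.

Hence $p\to c$ is covered, and reversing it contradicts the choice of $H$. So no near edge is backward. By part 2,

$$Pa_H(y_0)=\{u\in N(y_0):u\prec y_0\}=Z .$$

Finally, an arrow of the pattern with an endpoint in $J$ has its tail in $J$. The edge is solid, and its head is in no candidate of its tail. So it is reported. ∎

## Completing the Output

**Proof of Theorem 2.** Run PCPC. Call $v$ **settled** if both of the following hold.

- Its candidates contain only solid neighbors of $v$.
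- Whenever two solid neighbors $a,c$ of $v$ have a tested separator, the triple $\langle a,v,c\rangle$ is reported as a collider or as a non-collider.

This can be read from the output.

*Clean vertices are settled.* Theorem 1(2) covers everything except the case where $a,c$ are adjacent in $G$. Then $a,c$ have no listed separator, by Lemma 2. If their tested separator contains $v$, rule (b) yields a non-collider. If it omits $v$, rule (c) yields a collider. So at most $s$ vertices are unsettled.

*The classes.* Enumerate the at most $\ell^s$ choices of a candidate $Z_v$ for each unsettled $v$. For each choice, form a skeleton from the solid pairs and the pairs $u,v$ with $u\in Z_v$. The **class** of this choice consists of the acyclic orientations in which

- each unsettled $v$ has parent set $Z_v$;
- at each settled $v$, the triples in the definition above have their reported status.

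By Theorem 1(1), every admissible DAG belongs to the class given by its own parent sets.

*Finding a member.* A class is specified by required arrows and required non-colliders. Repeatedly remove a vertex that has no required arrow to a remaining vertex and is not the center of a required non-collider with both ends remaining. The last remaining vertex in a topological order of any member is always removable. So this procedure finds a member exactly when one exists.

*Either all members of a class are admissible or none is.* Two members $H,H'$ agree on the status of every path $\langle a,b,c\rangle$ whose ends have a tested separator. This is prescribed if $b$ is unsettled or both edges are solid. In the remaining case, a non-solid edge at the settled vertex $b$ points out of $b$, so the path is a non-collider in both DAGs.

Non-adjacent pairs are not solid, so $H$ and $H'$ are Markov equivalent. Suppose $H$ is admissible. Then $H'$ is Markov and is triangle faithful for tested sets.

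Its parent sets also belong to the lists. For (L2) this depends only on the skeleton. For (L1) it holds because a covered reversal only exchanges two in-degrees.

If $H'-e$ were Markov for some edge $e$, the ends of $e$ would have a listed separator. Then $H-e$ and $H'-e$ would have the same skeleton and unshielded colliders, contradicting the minimality of $H$. So $H'$ is admissible.

*The output.* Test one member of each nonempty class. By the chain rule for conditional independence, the Markov condition takes $O(n^2)$ further queries. The other conditions are read from Step 1. The classes that pass partition the admissible DAGs.

Adjacencies are read from their skeletons. To decide whether an arrow or collider status holds throughout a class, add the opposite requirement and check whether a member remains. Each class costs $\mathrm{poly}(n,L)$ time. ∎

## Example 1 (Recovering a cancelled edge)

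Take the earlier model with $m=0$, write $i$ for $X_i$, and use (L2). The only independences between two variables are

$$(1\perp\!\!\!\perp 3\mid 2)_P,\qquad (2\perp\!\!\!\perp 4\mid 1,3)_P,\qquad (1\perp\!\!\!\perp 4)_P .$$

- To be last in a witness, vertex 1 or 3 would need a candidate containing $\{2,4\}$, and vertex 2 would need $\{1,3\}$. Rule (b) deletes all of these.
- So 4 is last in every witness, and its only candidate is $\{1,3\}$.
- Suppose one of $1,3$ is in a candidate of the other. If that candidate contains 2, rule (a) deletes it. Otherwise 2 follows both in its witness, which rule (b) excludes.

PCPC returns the true pattern: $1-2-3$ together with $1\to4\leftarrow3$. None of CPC, RCPC and VCSGS reports the edge $1\to4$.

## Example 2 (Resolving ambiguous triples)

Consider the cycle $A-B-C-D-A$, and suppose the only independences between two variables are the three in Lee and Kocaoglu's second example:

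$$(A\perp\!\!\!\perp C)_P,\qquad (A\perp\!\!\!\perp C\mid B,D)_P,\qquad (B\perp\!\!\!\perp D\mid A,C)_P .$$

CPC and VCSGS orient no edge. With (L2), rule (b) deletes $\{B,D\}$ from the lists of $A$ and $C$.

Suppose $B\prec A$ in a witness. Then $W_A=\{B\}$ and $I(A,\{B\})=\{B\}$, so $A\prec C$. This forces $W_C=\{B\}$, but $A\notin I(C,\{B\})$, a contradiction. By symmetry, PCPC reports $A\to B\leftarrow C$ and $A\to D\leftarrow C$.

## Reference

Chickering, D. M. "A transformational characterization of equivalent Bayesian network structures." UAI, 1995.

Dor, D., and M. Tarsi. "A simple algorithm to construct a consistent extension of a partially oriented graph." Technical Report R-185, UCLA, 1992.

Havrilla, N. "Exploring very conservative search algorithms." Master's thesis, Carnegie Mellon University, 2015.

Jahn, E., V. Chandrasekaran, F. Eberhardt, and L. Schulman. "Causal discovery with false positive error control." arXiv:2611.25376, 2026.

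Lauritzen, S. L., A. P. Dawid, B. N. Larsen, and H.-G. Leimer. "Independence properties of directed Markov fields." Networks 20, 1990.

Lee, K., and M. Kocaoglu. "RCPC: A sound causal discovery algorithm under orientation unfaithfulness." Purdue University.

Loh, P.-L., and P. Bühlmann. "High-dimensional learning of linear causal networks via inverse covariance estimation." JMLR 15, 2014.

Ng, I., Y. Zheng, J. Zhang, and K. Zhang. "Reliable causal discovery with improved exact search and weaker assumptions." NeurIPS, 2021.

Ramsey, J., P. Spirtes, and J. Zhang. "Adjacency-faithfulness and conservative causal inference." UAI, 2006.

Raskutti, G., and C. Uhler. "Learning directed acyclic graph models based on sparsest permutations." Stat 7, 2018.

Spirtes, P., and J. Zhang. "A uniformly consistent estimator of causal effects under the k-triangle-faithfulness assumption." Statistical Science 29(4), 2014.

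Verma, T., and J. Pearl. "Equivalence and synthesis of causal models." UAI, 1990.

Zhalama, J. Zhang, and W. Mayer. "Weakening faithfulness: some heuristic causal discovery algorithms." International Journal of Data Science and Analytics 3, 2017.

Zhang, J., and P. Spirtes. "Detection of unfaithfulness and robust causal inference." Minds and Machines 18, 2008.
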